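# Model Reference Adaptive Control with Deadbeat Error Bounds and Hidden Zero Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the plant is known, a model reference controller hides the plant zeros: they shape the control signal, while the output is governed by the reference model. The linear-like bounds recently proven in the adaptive setting do not make this distinction. In this paper we show by example that with the projection algorithm the zeros do reach the output, and we prove that least squares over a moving window hides them again. We consider discrete-time single-input single-output plants with a known delay, known order bounds, and parameters in a known compact set on which the high-frequency gain is non-zero. A window whose length is linear in the number of parameters yields a deadbeat bound: after a fixed time, the tracking error, filtered by the denominator of the reference model, is at most a constant times the largest of finitely many recent samples of the noise and the reference. The constant is polynomial in the parameter bounds, wherever the zeros lie. No excitation, noise bound, convexity or sign information is required. The minimum phase property is needed only to keep the control signal bounded.

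## I. Introduction

A classical adaptive controller pairs a parameter estimator with the control law which would be used if the estimates were correct. The early stability proofs, e.g. [1] and [2], are asymptotic. In the absence of excitation the output may exhibit bursts [4], and quantitative results on the effect of noise, such as [5], were rare for a long time.

More recently, Miller and Shahab showed that the original projection algorithm, confined to a compact convex set, provides exponential stability and a convolution bound on the exogenous inputs. They did so for pole placement [6], $d$-step ahead control [7], and *Model Reference Adaptive Control* (MRAC) [8]. Later work deals with the modified projection algorithm [9], [10] and with multiple estimators [11]. In [8] the plants are minimum phase, and the bound holds at any decay rate larger than $\underline\lambda$, the largest modulus among the reference model poles and the admissible plant zeros.

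The zeros must appear in a bound on the plant input. With known parameters, however, they are unobservable at the output: a zero at $0.999$ neither slows down the output nor increases its noise gain. This leads to the question of the present paper: **can an adaptive controller hide the zeros as well?**

The controller of [8] does not. In Section VI we give plants for which its output admits no convolution bound faster than the zeros, and for which the gain to the output grows at least like $1/(1-\sigma)$ as a zero $\sigma$ approaches one.

Our main result is that the answer is yes if the estimate is fitted to a moving window of data. Let $\mathbf L$ be the denominator of the reference model, $\varepsilon$ the tracking error, $r$ the reference input and $w$ the noise. Suppose that the delay and order bounds are known, and that the parameters lie in a known compact set on which the high-frequency gain is non-zero. We prove that
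$$
|(\mathbf L\varepsilon)(t)|\le c\max_{t-T<j\le t}\bigl(|r(j)|+|w(j)|\bigr),\qquad t\ge t_0+T,
$$
with $T$ linear in the number of parameters. Neither the initial condition nor the plant input appears here, and nothing is assumed about the zeros. This has three consequences.

- The output obeys a convolution bound whose kernel is set by the reference model. The input obeys one with the modes of the known-parameter loop, with no loss in the decay rate.
- The signal $r$ can be replaced by its residual in a linear recursion of bounded order and bounded coefficients, which the controller need not know. So for steps, ramps and sinusoids of unknown frequency, $\mathbf L\varepsilon$ is at most proportional to the recent noise at *every* time after $t_0+T$.
- With a larger model order, the same replacement can be made for $w$.

As far as we are aware, a bound of this kind has not been proven before. Several of the ingredients are known. Without noise, an estimate which fits all past data makes finitely many prediction errors, as in the orthogonalized projection algorithm [3]. That rank argument, which we reuse for Theorem 1(iii), gives no noise gain. With bounded noise, Ho [12] found the exact worst-case performance of deadbeat control based on consistent models for a scalar plant. Our estimator is a constrained relative of the affine projection algorithm [13], and characteristic polynomials have been used to handle large regressors in online prediction [14]. The new step is a comparison of an early estimate with a late one. It can be viewed as a noise-tolerant, closed-loop analogue of Massey's comparison of two recursions for one sequence [15].

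**Notation.** We use $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_\infty$ for the supremum norm of a signal. Time intervals are sets of integers. A polynomial $\mathbf X=\sum_i x_iz^{-i}$ acts on signals by $(\mathbf Xf)(t)=\sum_i x_if(t-i)$, and we set $\|\mathbf X\|:=\max_i|x_i|$. If $x_0\ne0$, then $h_{\mathbf X}$ denotes the causal impulse response of $1/\mathbf X$.

## II. The Setup

Following [8], the plant is
$$
\mathbf Ay=z^{-d}\mathbf Bu+w, \tag{1}
$$
with scalar output $y$, input $u$ and noise $w$. Here $\mathbf A=1+\sum_{i=1}^n a_iz^{-i}$ and $\mathbf B=\sum_{i=0}^m b_iz^{-i}$, and the integers $n\ge1$, $m\ge0$ and $d\ge1$ are known. The vector $\theta_{ab}$ of coefficients lies in a known set $\mathcal S_{ab}$.

**Assumption 1.** $\mathcal S_{ab}$ is compact, and $b_0\neq0$ at each of its points.

The reference model is $\mathbf Ly^*=z^{-d}\mathbf Hr$. The polynomials $\mathbf L$ and $\mathbf H$ have degree at most $n$, and $\mathbf L$ has constant term one and roots in the open unit disk. We define
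$$
\varepsilon:=y-y^*,\qquad \bar y:=\mathbf Ly,\qquad \bar\varepsilon:=\mathbf L\varepsilon=\bar y-z^{-d}\mathbf Hr .
$$

To obtain the usual predictor form, write $\mathbf L=\mathbf F\mathbf A+z^{-d}\boldsymbol\alpha$ with $\deg\mathbf F<d$ and $\deg\boldsymbol\alpha<n$. Set $\boldsymbol\beta:=\mathbf F\mathbf B$, so that $\beta_0=b_0$. With $N:=n+m+d$, define the following vectors in $\mathbb R^N$:
$$
\begin{aligned}
\phi(t)&:=[\,y(t)\ \cdots\ y(t-n+1)\ \ u(t)\ \cdots\ u(t-m-d+1)\,]^\top,\\
\theta^*&:=[\,\alpha_0\ \cdots\ \alpha_{n-1}\ \ \beta_0\ \cdots\ \beta_{m+d-1}\,]^\top .
\end{aligned}
$$
Applying $\mathbf F$ to (1) gives
$$
\bar y(s)=\phi(s-d)^\top\theta^*+(\mathbf Fw)(s). \tag{2}
$$

Let $\mathcal S\subset\mathbb R^N$ be any compact set which contains every admissible $\theta^*$ and on which $\beta_0\ne0$. It need not be convex, and $\beta_0$ may take both signs on it. Let $K\ge2$ bound the moduli of the entries of all points of $\mathcal S_{ab}$ and $\mathcal S$, of the coefficients of $\mathbf L$ and $\mathbf H$, and of $1/\beta_0$ on $\mathcal S$.

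Last of all, fix an integer $\ell\ge0$ and define
$$
\mathcal Q:=\{1+q_1z^{-1}+\cdots+q_\ell z^{-\ell}:\ |q_i|\le K\}.
$$
This set always contains $\mathbf Q=1$. If $K\ge2^\ell$, then it contains an annihilator of every polynomial signal of degree less than $\ell$, and of every sum of at most $\ell/2$ sinusoids.

### A. Initialization

The controller starts at time $t_0$. The plant initial condition $x_0$ is $\phi(t_0)$ with the entry $u(t_0)$ removed. The reference model starts at rest, i.e. $r(t)=y^*(t)=0$ for $t<t_0$.

### B. Parameter Estimation

Given a window length $M$, for $t\ge t_0$ we choose
$$
\hat\theta(t)\in\operatorname*{argmin}_{\theta\in\mathcal S}\ \sum_{s=\max\{t-M+1,\;t_0+d\}}^{t}\bigl[\bar y(s)-\phi(s-d)^\top\theta\bigr]^2, \tag{3}
$$
where an empty sum is zero. If $\mathcal S$ is a hyperrectangle, then this is a convex quadratic program.

Without excitation there may be many minimizers, and our main bound holds for all of them. Two selection rules will be referred to by name.

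- The *nearest-point rule*, for convex $\mathcal S$, starts from $\hat\theta(t_0)=\theta_0$ and takes the minimizer closest to $\hat\theta(t-1)$.
- The *all-data rule* takes a minimizer for which the sum in (3), extended to all $s\in[t_0+d,t]$, is smallest.

For comparison, the estimator of [8] moves $\hat\theta(t-1)$ to the nearest point which fits the newest equation, and then projects the result onto a convex $\mathcal S$. It skips the update if the regressor is zero or if the move has length at least $2\max_{\theta\in\mathcal S}\|\theta\|+\delta$, where $\delta\in(0,\infty]$.

### C. The Control Law

We retain the certainty equivalence law
$$
\phi(t)^\top\hat\theta(t)=(\mathbf Hr)(t),\qquad t\ge t_0. \tag{4}
$$
This determines $u(t)$, since $\hat\theta(t)$ does not depend on $u(t)$ and $|\hat\beta_0(t)|\ge1/K$. Observe that if $\hat\theta(t)\equiv\theta^*$, then $\bar\varepsilon=\mathbf Fw$ from time $t_0+d$ onward. This is the behavior which we wish to imitate.

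## III. The Analysis

The analysis in [8] measures the prediction error against $\|\phi(t)\|$. We cannot do so here, since $\phi(t)$ contains $u$, which may be arbitrarily large compared with $y$. Instead we use two identities from which $u$ has been eliminated.

Throughout Sections III and IV we assume that
$$
M\ge3N+2d+\ell,\qquad\text{and we set}\qquad T:=2M+d. \tag{5}
$$
We write $a\lesssim b$ if $a\le K^pb$ for an exponent $p$ which depends only on $n,m,d,\ell$ and $M$. Because $K\ge2$, this absorbs every factor which depends only on these integers. For example, $\|\mathbf F\|\lesssim1$.

### A. Two Identities

For $\theta\in\mathcal S$, let $\tilde{\boldsymbol\alpha}$ and $\tilde{\boldsymbol\beta}$ be the polynomials formed from the two blocks of $\theta-\theta^*$. Define a signal and a polynomial by
$$
g[\theta](s):=\phi(s-d)^\top(\theta-\theta^*),\qquad
\mathbf P[\theta]:=z^{-d}\tilde{\boldsymbol\alpha}\mathbf B+\tilde{\boldsymbol\beta}\mathbf A .
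$$
The polynomial $\mathbf P[\theta]$ has degree less than $N$ and constant term $\tilde\beta_0$, and $\|\mathbf P[\theta]\|\lesssim1$.

Fix $\mathbf Q\in\mathcal Q$ and set $\mathbf G:=\mathbf Q\mathbf L\mathbf B$. This has constant term $b_0$ and degree less than $M$, and $\|\mathbf G\|\lesssim1$.

**Proposition 1.** *For all $\theta,\theta'\in\mathcal S$, every solution of (1) satisfies*
$$
\mathbf G\,g[\theta]=\mathbf Q\mathbf P[\theta]\,\bar\varepsilon+z^{-d}\mathbf P[\theta]\mathbf H\,(\mathbf Qr)-\mathbf Q\mathbf L\tilde{\boldsymbol\beta}\,w, \tag{6}
$$
$$
\mathbf P[\theta']\,g[\theta]-\mathbf P[\theta]\,g[\theta']=z^{-d}\bigl(\tilde{\boldsymbol\alpha}\tilde{\boldsymbol\beta}'-\tilde{\boldsymbol\alpha}'\tilde{\boldsymbol\beta}\bigr)w. \tag{7}
$$

*Proof.* We have $g[\theta]=z^{-d}(\tilde{\boldsymbol\alpha}y+\tilde{\boldsymbol\beta}u)$, so (1) gives $\mathbf Bg[\theta]=\mathbf P[\theta]y-\tilde{\boldsymbol\beta}w$. Applying $\mathbf Q\mathbf L$ and substituting $\mathbf Ly=\bar\varepsilon+z^{-d}\mathbf Hr$ yields (6).

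Next, with $\mathbf X:=\tilde{\boldsymbol\alpha}\tilde{\boldsymbol\beta}'-\tilde{\boldsymbol\alpha}'\tilde{\boldsymbol\beta}$, direct expansion gives
$$
\mathbf P[\theta']\tilde{\boldsymbol\alpha}-\mathbf P[\theta]\tilde{\boldsymbol\alpha}'=\mathbf X\mathbf A,\qquad
\mathbf P[\theta']\tilde{\boldsymbol\beta}-\mathbf P[\theta]\tilde{\boldsymbol\beta}'=-z^{-d}\mathbf X\mathbf B .
$$
Hence the left side of (7) equals $z^{-d}\mathbf X(\mathbf Ay-z^{-d}\mathbf Bu)=z^{-d}\mathbf Xw$. ∎

### B. A Crude Model of the Tracking Error

Now apply the controller (3)–(4) to the plant, fix $t\ge t_0+T$, and define
$$
D:=N+d+\ell,\qquad t_1:=t-(D+N+d),\qquad W:=\max_{t-T<j\le t}\bigl(|(\mathbf Qr)(j)|+|w(j)|\bigr).
$$
From (5) we have
$$
t_1-N\ge t-M,\qquad t_1-2d-M\ge t-T\ge t_0. \tag{8}
$$
The estimate responsible for the output at time $\tau$ is $\hat\theta(\tau-d)$, so we abbreviate
$$
g_\tau:=g[\hat\theta(\tau-d)],\qquad \mathbf P_\tau:=\mathbf P[\hat\theta(\tau-d)].
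$$

**Proposition 2.** *For every $\tau\in[t_1,t]$ the following hold:*
$$
|g_\tau(s)|\lesssim W,\qquad s\in(\tau-d-M,\ \tau-d], \tag{9}
$$
$$
|\bar\varepsilon(\tau)+g_\tau(\tau)|\lesssim W, \tag{10}
$$
$$
|(\mathbf Gg_\tau)(s)-(\mathbf Q\mathbf P_\tau\bar\varepsilon)(s)|\lesssim W,\qquad s\in(t_1-d,\ t], \tag{11}
$$
$$
|(\mathbf P_tg_\tau)(s)-(\mathbf P_\tau g_t)(s)|\lesssim W,\qquad s\in(t_1-d,\ t]. \tag{12}
$$
*Furthermore,*
$$
|\bar\varepsilon(\tau)|\lesssim\max_{\tau-D\le s<\tau}|\bar\varepsilon(s)|+W, \tag{13}
$$
$$
|\bar\varepsilon(\tau)|\lesssim\|\mathbf P_\tau\|\max_{\tau-D\le s\le\tau}|\bar\varepsilon(s)|+W. \tag{14}
$$

*Proof.* Every sample of $w$ or $\mathbf Qr$ used below has its index in $(t_1-2d-M,\,t]$, so by (8) it is bounded by $W$. It also follows from (8) that the window defining $\hat\theta(\tau-d)$ is the full interval in (9).

By (2), the residual of $\theta$ in (3) is $\mathbf Fw-g[\theta]$. Since $\theta^*\in\mathcal S$, the residual of a minimizer has $2$-norm over the window at most that of $\mathbf Fw$. So the $2$-norm of $g_\tau$ over the window is at most twice that of $\mathbf Fw$, which proves (9).

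From (2) and (4) we have $\bar\varepsilon(\tau)=(\mathbf Fw)(\tau)-g_\tau(\tau)$, which proves (10). The bounds (11) and (12) follow from (6) and (7).

To proceed, use long division to write $1=\mathbf R\mathbf G+z^{-d}\mathbf R'$, with $\deg\mathbf R<d$ and $\deg\mathbf R'<M$. The constant term of $\mathbf R$ is $1/b_0$, and $\|\mathbf R\|,\|\mathbf R'\|\lesssim1$. Then
$$
g_\tau(\tau)=(\mathbf R\mathbf Gg_\tau)(\tau)+(\mathbf R'g_\tau)(\tau-d).
$$
Applying (10), (11) and (9) to these three terms, respectively, we obtain
$$
\bigl|\bar\varepsilon(\tau)+(\mathbf R\mathbf Q\mathbf P_\tau\bar\varepsilon)(\tau)\bigr|\lesssim W. \tag{15}
$$
The polynomial $\mathbf R\mathbf Q\mathbf P_\tau$ has degree less than $D$ and norm $\lesssim\|\mathbf P_\tau\|$, so (14) follows. The total coefficient of $\bar\varepsilon(\tau)$ in (15) is $\hat\beta_0(\tau-d)/b_0$, whose modulus is at least $K^{-2}$. Dividing by it gives (13). ∎

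### C. A Lower Bound on a Convolution

In view of (14), we would like to show that a large tracking error in the past forces $\|\mathbf P_t\|$ to be small. For this we need to know that a polynomial cannot nearly annihilate a signal which starts from rest and does not grow too quickly. The following is a truncated form of the classical lower bounds on the height of a product of polynomials.

**Proposition 3.** *Let $\deg\mathbf P<N$, $k_0\ge0$, $C\ge1$ and $\nu:=k_0+N$. Suppose that $f(k)=0$ for $k<0$ and that $|f(k)|\le C|f(k_0)|$ for $0\le k<\nu$. Then*
$$
\|\mathbf P\|\,|f(k_0)|\le(16^{\nu}C)^{\nu}\max_{0\le k<\nu}|(\mathbf Pf)(k)| .
$$

*Proof.* See the Appendix. ∎

## IV. The Main Result

To state the convolution bounds, we collect the exogenous data into the signal
$$
v(t_0):=\|x_0\|+|r(t_0)|,\qquad v(j):=|r(j)|+|w(j)|\quad(j>t_0),
$$
with $v(j):=0$ for $j<t_0$. We also define the kernels
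$$
\kappa_{\mathbf X}(k):=\sum_{|i|\le2T}|h_{\mathbf X}(k+i)| .
$$

**Theorem 1.** *Suppose that Assumption 1 and (5) hold. There exists an exponent $p$, depending only on $n,m,d,\ell$ and $M$, so that the following holds with $c:=K^p$. Let $t_0$, $\theta_{ab}\in\mathcal S_{ab}$, $x_0$, $r$ and $w$ be arbitrary, and apply the controller (3)–(4), with any choice of minimizers, to the plant (1).*

*(i) For every $\mathbf Q\in\mathcal Q$,*
$$
|(\mathbf L\varepsilon)(t)|\le c\max_{t-T<j\le t}\bigl(|(\mathbf Qr)(j)|+|w(j)|\bigr),\qquad t\ge t_0+T. \tag{16}
$$

*(ii) For every $t\ge t_0$,*
$$
|y(t)|+|\varepsilon(t)|\le c\sum_{j=t_0}^t\kappa_{\mathbf L}(t-j)\,v(j), \tag{17}
$$
$$
\|\phi(t)\|\le c\sum_{j=t_0}^t\kappa_{\mathbf L\mathbf B}(t-j)\,v(j). \tag{18}
$$

*(iii) If $w=0$ and the all-data rule is used, then $(\mathbf L\varepsilon)(t)\ne0$ for at most $Nd$ times $t\ge t_0+d$. If $r$ is also bounded, then*
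$$
\sum_{t=t_0}^\infty|\varepsilon(t)|\le c\Bigl(\sum_{k\ge0}|h_{\mathbf L}(k)|\Bigr)\bigl(\|x_0\|+\|r\|_\infty\bigr). \tag{19}
$$

**Remark 1.** The kernel $\kappa_{\mathbf L}$ is summable and does not involve $\mathbf B$. So by Young's inequality, the gain from $(r,w)$ to $y$ is bounded in every $p$-norm, uniformly as the zeros approach or cross the unit circle. Of course, if a zero lies on or outside the unit circle then $u$ may be unbounded, just as it may be with known parameters. We make no claim of internal stability in that case.

**Remark 2.** Suppose that every admissible plant is minimum phase. For each $\lambda\in(\underline\lambda,1)$, Cauchy's estimate on $|z|=\lambda$ gives $\kappa_{\mathbf L\mathbf B}(k)\le c_\lambda\lambda^k$, uniformly over $\mathcal S_{ab}$. Hence (18) and (19) imply, for our controller, both conclusions of Theorem 1 of [8]. They also say more. If the dominant roots of $\mathbf L\mathbf B$ for the *actual* plant have modulus $\lambda_0>0$ and multiplicity at most $\iota$, then $\kappa_{\mathbf L\mathbf B}(k)=O(k^{\iota-1}\lambda_0^k)$, as in the known-parameter loop.

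**Remark 3.** The controller does not use $\mathbf Q$. If some member of $\mathcal Q$ annihilates $r$ on $(t-T,t]$, then (16) bounds $\bar\varepsilon(t)$ by the noise on that interval alone. So for such references small noise cannot produce large bursts, however long the system has been running without excitation.

**Remark 4.** For fixed $\ell\ge1$, the linear order of $T$ is the best possible for a deterministic causal controller. Take $x_0=0$, $w=0$ and a step reference, with $\mathbf H(1)\ne0$. If $\bar\varepsilon$ is eventually zero, then there is a first time $t'\ge t_0$ with $u(t')\neq0$. Two plants which differ only in $a_n$ have outputs which first differ at time $t'+d+n$, so $\bar\varepsilon$ cannot vanish there for both. The same is true at time $t'+d+m$ for plants which differ only in $b_m$. So if $\mathcal S_{ab}$ has an interior point, then the worst-case settling time exceeds $N/2$. With $\ell=1$, the smallest window in (5) gives $T\le11N$.

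**Proof of Theorem 1.**

**Part (i).** Fix $\mathbf Q\in\mathcal Q$ and $t\ge t_0+T$, and adopt the notation of Section III-B. Choose $\tau\in[t_1,t_1+D)$ to maximize $|\bar\varepsilon|$ over that interval, and define
$$
\Gamma:=\max_{\tau-d<s<t_1+D}|g_\tau(s)| .
$$
By (10) we have $|\bar\varepsilon(\tau)|\lesssim\Gamma+W$. Applying (13) successively at the $N+d+1$ times $t_1+D,\dots,t$, we obtain
$$
|\bar\varepsilon(s)|\lesssim\Gamma+W,\qquad s\in[t_1,t]. \tag{20}
$$

We need a similar bound on $g_\tau$. Since $\deg(\mathbf Q\mathbf P_\tau)<D$, it follows from (11) and (20) that
$$
|(\mathbf Gg_\tau)(s)|\lesssim\Gamma+W,\qquad s\in[t_1+D,t].
$$
This is a recursion for $g_\tau$ with leading coefficient $b_0$. Its initial values have indices in $(\tau-d-M,\,t_1+D)$, so they are bounded by (9) and the definition of $\Gamma$. Solving it over $N+d+1$ steps gives
$$
|g_\tau(s)|\lesssim\Gamma+W,\qquad s\in(\tau-d,\ t]. \tag{21}
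$$

**Case 1:** $\Gamma\le W$. In this case (16) follows from (20).

**Case 2:** $\Gamma>W$. Define $f(k):=g_\tau(\tau-d+1+k)$ for $k\ge0$, and $f(k):=0$ for $k<0$. By the definition of $\Gamma$, there is a $k_0\ge0$ with
$$
|f(k_0)|=\Gamma,\qquad \tau-d+1+k_0<t_1+D .
$$
In particular $k_0<D+d$. The indices $0\le k<k_0+N$ correspond to times $s=\tau-d+1+k$ in $(\tau-d,\,t-d]$, because $t_1+D+N=t-d$. So by (21), Proposition 3 applies with $C\lesssim1$. It provides such an index $k$, with associated time $s$, for which
$$
\|\mathbf P_t\|\,\Gamma\lesssim|(\mathbf P_tf)(k)|. \tag{22}
$$

We bound the right side in three steps.

1. The quantity $(\mathbf P_tf)(k)$ differs from $(\mathbf P_tg_\tau)(s)$ only through samples of $g_\tau$ in $(\tau-d-N,\,\tau-d]$. By (9), the difference has modulus $\lesssim W$.
2. By (12), $|(\mathbf P_tg_\tau)(s)-(\mathbf P_\tau g_t)(s)|\lesssim W$.
3. The quantity $(\mathbf P_\tau g_t)(s)$ involves only samples of $g_t$ in $(t_1-d-N,\,t-d]$. By (8) this interval lies in $(t-d-M,\,t-d]$. So (9), with $t$ in place of $\tau$, gives $|(\mathbf P_\tau g_t)(s)|\lesssim W$.

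We conclude from (22) that $\|\mathbf P_t\|\Gamma\lesssim W$. Now apply (14) at time $t$. Since $t-D\ge t_1$ and $\|\mathbf P_t\|\lesssim1$, it follows from (20) that
$$
|\bar\varepsilon(t)|\lesssim\|\mathbf P_t\|(\Gamma+W)+W\lesssim W,
$$
which is (16).

**Part (ii).** The behavior from time $t_0$ onward depends on the past only through $x_0$. So we may set to zero all samples of $y$ and $u$ which precede those in $x_0$, and redefine $w(s)$ for $s\le t_0$ by (1). Then $\bar y$, $\bar\varepsilon$ and $w$ vanish for $s\le t_0-N$, and have modulus $\lesssim\|x_0\|$ on $(t_0-N,t_0]$.

For $s\in[t_0,t_0+T)$, solving (1) and (4) step by step gives $|y(s)|+|u(s)|\lesssim\sum_{j=t_0}^sv(j)$. For later times we use (16) with $\mathbf Q=1$. Since $\bar y=\bar\varepsilon+z^{-d}\mathbf Hr$, these bounds combine to give
$$
|\bar\varepsilon(s)|+|\bar y(s)|+|w(s)|\lesssim\sum_{|j-s|\le T}v(j),\qquad s\in\mathbb Z. \tag{23}
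$$

All signals vanish in the distant past, and
$$
\mathbf L\varepsilon=\bar\varepsilon,\qquad \mathbf Ly=\bar y,\qquad \mathbf L\mathbf By=\mathbf B\bar y,\qquad z^{-d}\mathbf L\mathbf Bu=\mathbf A\bar y-\mathbf Lw .
$$
So $\varepsilon$ and $y$ have the form $h_{\mathbf L}*\xi$, and each entry of $\phi$ has the form $h_{\mathbf L\mathbf B}*\xi$. By (23) and $N\le T$, in every case $|\xi(s)|\lesssim\sum_{|j-s|\le2T}v(j)$. This gives (17) and (18), except that the sums extend over all $j\ge t_0$. The trajectory up to time $t$ can be continued with $r(j)=w(j)=0$ for $j>t$. Applying the bounds to this continuation removes the extra terms.

**Part (iii).** Define $\mathcal V(t):=\operatorname{span}\{\phi(s-d):t_0+d\le s\le t\}$. When $w=0$ the vector $\theta^*$ fits all of the data exactly, so the estimate selected by the all-data rule does too. Hence $\hat\theta(t)-\theta^*$ is orthogonal to $\mathcal V(t)$. For $t\ge t_0+d$ we have
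$$
\bar\varepsilon(t)=-\phi(t-d)^\top\bigl(\hat\theta(t-d)-\theta^*\bigr),
$$
so $\bar\varepsilon(t)\ne0$ implies that $\dim\mathcal V(t)>\dim\mathcal V(t-d)$. This can happen at most $N$ times in each residue class modulo $d$.

With the past modified as in Part (ii), $\bar\varepsilon$ has at most $N+d$ further non-zero values. By (23), every value has modulus $\lesssim\|x_0\|+\|r\|_\infty$. Since $\varepsilon=h_{\mathbf L}*\bar\varepsilon$, we obtain (19). ∎

## V. Disturbance Rejection and Time-Variations

A standard way to handle a deterministic disturbance is to absorb its annihilator into the plant model [16], [3]. For steps and sinusoids this creates common poles and zeros on the unit circle. These are excluded in [8], but Assumption 1 allows them.

**Corollary 1.** *Suppose that Assumption 1 holds. Design the controller (3)–(4) for the plants*
$$
\{(\mathbf Q\mathbf A,\mathbf Q\mathbf B):\ \theta_{ab}\in\mathcal S_{ab},\ \mathbf Q\in\mathcal Q\},
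$$
*with $M$ and $T$ chosen by (5) for the orders $n+\ell$ and $m+\ell$. There exists a constant $c$ so that, when this controller is applied to (1), for every $\theta_{ab}\in\mathcal S_{ab}$, every initial condition, all $r$ and $w$, and all $\mathbf Q_1,\mathbf Q_2\in\mathcal Q$,*
$$
|(\mathbf L\varepsilon)(t)|\le c\max_{t-T<j\le t}\bigl(|(\mathbf Q_1r)(j)|+|(\mathbf Q_2w)(j)|\bigr),\qquad t\ge t_0+T.
$$
*If $\mathbf B$ is minimum phase and $r$ and $w$ are bounded, then $u$ is bounded on $[t_0,\infty)$.*

*Proof.* The enlarged set is compact and has the same values of $b_0$. Applying $\mathbf Q_2$ to (1) shows that $(u,y)$ is a trajectory of one of its members, with noise $\mathbf Q_2w$. So the bound is Theorem 1(i), with $K$ enlarged as necessary. If $r$ and $w$ are bounded, then so is $y$, and hence so is $\mathbf Bu$ by (1). ∎

Thus sinusoidal disturbances of unknown frequency are removed from $\mathbf L\varepsilon$ in a fixed time, up to a multiple of the remaining noise. See [17] for a recent asymptotic, mean-square treatment of regulation with unknown frequencies.

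Now suppose that the plant parameters $\theta_{ab}(j)\in\mathcal S_{ab}$ vary with time. For fixed $t$, the trajectory is also one of the frozen plant $\theta_{ab}(t)$, with a modified noise. So for the controller of Theorem 1 and $t\ge t_0+T$, (16) gives
$$
|(\mathbf L\varepsilon)(t)|\le c\max_{t-T<j\le t}\Bigl(|(\mathbf Qr)(j)|+|w(j)|+\|\theta_{ab}(j)-\theta_{ab}(t)\|\,\|\phi(j-1)\|\Bigr).
$$
In particular, a parameter jump disappears from the bound after $T$ steps, even if it reverses the sign of $b_0$.

## VI. An Example: Short Windows Expose the Zeros

Here we show that the controller of [8] does not hide the zeros, and that the window in Theorem 1 has to grow with the number of zeros. Let $n=d=1$, $1\le M\le m$, $\mathbf L=\mathbf H=1$, $t_0=0$ and $\sigma\in(0,1]$. Consider the plant
$$
y(t)=u(t-1)-\sigma^Mu(t-1-M)+w(t), \tag{24}
$$
whose zeros have modulus $\sigma$. We take
$$
\mathcal S=[-11,11]\times[\tfrac12,2]\times[-2,2]^m,\qquad \theta_0=\theta^*-[\,10\ \ 0\ \cdots\ 0\,]^\top .
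$$

**Theorem 2.** *Apply (4) to (24), starting from the estimate $\theta_0$. Use either (3) with the nearest-point rule or, when $M=1$, the estimator of [8] with any $\delta$.*

*(i) For no $\lambda\in(0,\sigma)$ is there a constant $c$ such that, for all $x_0$ and all bounded $r$ and $w$,*
$$
|y(t)|\le c\lambda^t\|x_0\|+c\sum_{j=0}^t\lambda^{t-j}\bigl(|r(j)|+|w(j)|\bigr),\qquad t\ge0 .
$$

*(ii) If $m=M=1$ and $x_0=0$, then*
$$
\liminf_{\sigma\uparrow1}\ (1-\sigma)\sup_{\|r\|_\infty\le1,\ \|w\|_\infty\le10}\ \sup_{t\ge0}|y(t)|\ \ge\ \tfrac1{16}.
$$

In contrast, with a window of length $3m+8$, Theorem 1 provides the bound in (i) for every $\lambda\in(0,1)$, with a constant which is independent of $\sigma$.

*Proof.* The idea is that a large input, circulating in the zero dynamics, keeps the estimator from reacting to a growing output.

Define $u^\circ(t):=\sigma^t$ if $M$ divides $t$, and $u^\circ(t):=0$ otherwise. Take $x_0$ from the signals $y=0$ and $u=u^\circ$, and set $r=0$. Let $w$ be a single pulse of height $\eta>0$ at a time $t_1>2m$. Before $t_1$ we have $y=0$, $u=u^\circ$ and $\hat\theta=\theta_0$, and then $y(t_1)=\eta$. Set $\mu:=1/(16M)$.

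**Claim.** *If $t\ge t_1$, $y(s)\ge2y(s-1)$ for all $s\in[t_1,t]$, and $y(t)\le\mu\sigma^t$, then $y(t+1)\ge2y(t)$.*

To prove this, first observe that for $s\in[1,t]$,
$$
0\le w(s)\le y(s)\le2^{s-t}\mu\sigma^s .
$$
Since $\mathbf Bu^\circ=0$, it follows from (24) that
$$
|u(s-1)-u^\circ(s-1)|\le\sum_{j=1}^sy(j)\le2y(s).
$$
For $s\in[t_1,t]$, the matrix $[\phi(s-1)\ \cdots\ \phi(s-M)]$ contains the block $[u(s-1-i-j)]_{0\le i,j<M}$. With $u^\circ$ in place of $u$, this block has exactly one non-zero entry in each row and column, each at least $\sigma^s$. The actual block differs from it by at most $2My(s)\le\sigma^s/8$ in the induced norm. So the smallest singular value of the matrix is at least $\sigma^s/2$.

Suppose, inductively, that $\hat\theta(s-1)$ fits its own window exactly. Then it fits all but the newest equation of the next window, and by (4) its residual in that equation is $y(s)$. So the nearest point which fits all $M$ equations is at a distance of at most
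$$
2y(s)/\sigma^s\le2^{s-t+1}\mu .
$$
These distances sum to at most $4\mu\le\frac14$. Hence each of these points lies in $\mathcal S$, and for either estimator it equals $\hat\theta(s)$.

We conclude that $\|\hat\theta(t)-\theta_0\|\le\frac14$ and that $\hat\theta(t)$ fits the equation at time $t-M+1$. With $\tilde\theta:=\hat\theta(t)-\theta^*$, we therefore have
$$
\phi(t-M)^\top\tilde\theta=w(t-M+1),\qquad y(t+1)=-\phi(t)^\top\tilde\theta .
$$
By (24), the input entries of $\phi(t)-\sigma^M\phi(t-M)$ are $(y-w)(t+1-i)$ for $i=0,\dots,m$. It follows that
$$
\begin{aligned}
\hat\beta_0(t)\,y(t+1)&=-\hat\alpha_0(t)\bigl[y(t)-\sigma^My(t-M)\bigr]-\sum_{i=1}^m\tilde\beta_i\,(y-w)(t+1-i)-\sigma^Mw(t-M+1)\\
&\ge\bigl(\tfrac{39}{8}-\tfrac12-1\bigr)y(t).
\end{aligned}
$$
Since $0<\hat\beta_0(t)\le\frac54$, the Claim is proven.

So $y$ at least doubles at each step until a first time $t_2\ge t_1$ at which
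$$
y(t_2)>\mu\sigma^{t_2}. \tag{25}
$$
If the bound in (i) held, then the choice $\eta=\lambda^{t_1}$ would give $\mu(\sigma/\lambda)^{t_1}\le c(\|x_0\|+1)$. This is false for large $t_1$, which proves (i).

For (ii), let $\sigma\in[\frac12,1)$ and start from rest. Take $r=1$ on $[0,k)$ and $r=0$ afterwards, and take $w(t)=-10y(t-1)$ on $[1,k+1]$. The data then fit $\theta_0$ exactly, so the estimate does not move, and
$$
y(t)=r(t-1),\qquad u(t)=\sigma u(t-1)+r(t)+10y(t).
$$
In particular $|w|\le10$. For large $k$, the number $U:=u(k+1)$ satisfies $1\le(1-\sigma)U\le11$.

Now move the time origin to $k+1$. The plant initial condition is $U$ times the one used above, and the estimate is $\theta_0$. Both estimators are unaffected by a common scaling of all signals. So a unit pulse at $t_1=3$ produces, by (25), an output $y(t_2)>U\sigma^{t_2}/16$. The doubling implies that $t_2\le3+\log_2U$. Hence $\sigma^{t_2}\to1$ as $\sigma\uparrow1$, which proves (ii). ∎

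## VII. Conclusion

For compact sets of plants with a known delay and a non-zero high-frequency gain, we have shown that moving-window least squares restores a basic feature of model reference control. The filtered tracking error obeys a finite-memory bound, the output kernel is set by the reference model, and the zeros appear only in the bound which involves the input. The projection algorithm does not have this property in general.

We have not tried to optimize the exponent $p$, and the constant produced by the proof is large. The shortest window which works for every choice of minimizers is also open: for $n=d=1$, $\ell=0$ and $m\ge1$, our results place it between $m+1$ and $3m+8$. Finally, (7) relies on the commutativity of scalar polynomials, so multivariable plants will need a different argument.

## Appendix

**Proof of Proposition 3.** We use the maximal-term argument familiar from the theory of power series. The result is trivial if $\mathbf P=0$ or $f(k_0)=0$, so we normalize $\|\mathbf P\|=|f(k_0)|=1$. We may also set $f(k)=0$ for $k\ge\nu$. Let $p_i$ denote the coefficients of $\mathbf P$, extended by zero.

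For $x\in(0,1/C]$, let $a(x)$ be the smallest index which maximizes $|p_i|x^i$, and let $b(x)$ be the smallest index which maximizes $|f(k)|x^k$. Both are non-decreasing in $x$, and $0\le a(x)\le N-1$. We also have $0\le b(x)\le k_0$, because for $k>k_0$,
$$
|f(k)|x^k\le Cx^{k_0+1}\le x^{k_0}.
$$
So $a(x)+b(x)$ takes at most $\nu$ values. Hence, among the points $x_j:=16^{-j}/C$ with $j=0,\dots,\nu$, two consecutive ones $x_j$ and $x_{j+1}$ give the same pair $(a,b)$.

Set $x:=x_j/4=4x_{j+1}$. Maximality at both $4x$ and $x/4$ gives
$$
|p_i|x^i\le4^{-|i-a|}|p_a|x^a,\qquad |f(k)|x^k\le4^{-|k-b|}|f(b)|x^b .
$$
Multiplying these, we see that $|p_{a+i}f(b-i)|\le16^{-|i|}|p_af(b)|$ for every integer $i$, so
$$
|(\mathbf Pf)(a+b)|\ge\bigl(1-\tfrac2{15}\bigr)|p_af(b)| .
$$
Since $x\le\frac14$, we have $|p_a|\ge|p_a|x^a\ge x^{N-1}$, and similarly $|f(b)|\ge x^{k_0}$. Therefore
$$
|(\mathbf Pf)(a+b)|\ge\tfrac{13}{15}\,x^{\nu-1}\ge x^\nu\ge(16^\nu C)^{-\nu}.
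$$
As $0\le a+b<\nu$, the result follows. ∎
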